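# Mamba Recall with a Lookup-Table Head: A Short Proof of Minimax-Optimal Learning from Infinite Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models can retrieve information from contexts that are probability measures. Anonymous (2026) proved that empirical risk minimization over two-layer Mamba models learns the recall–predict task with risk $\exp\{-c(\log n)^{\alpha/(\alpha+1)}\}$, and that this exponent is optimal. We give a short, elementary proof. The recall mechanism does not depend on the target, so we fix it and learn only a finite table of biases in the last block. Counting tables then replaces both the quantitative network approximation and the entropy analysis of the recurrent model. The argument needs no analyticity of the eigenfunctions and, for query-independent targets, no bound on the number of tags. We also derive the lower bound without information inequalities, and show that under the original assumptions the rate persists when every parameter is trained.

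## 1. Introduction

A very long context can be modeled by the distribution of its tokens. Associative recall then becomes a regression problem on measures: a query names one component of a mixture, and the response is a functional of that component.

Kawata & Suzuki (2026) determined the rate for this problem and attained it with softmax attention. Anonymous (2026), which we call the source paper, attained it with Mamba. Its upper bound rests on eight lemmas. They construct networks of controlled size for the eigenfunctions, the tag comparison and the target, bound the sensitivity of an invariant law to the parameters, and invoke a least-squares oracle inequality.

Much of that work measures the size of the recall mechanism, although a single mechanism serves all targets. This leads to our question: can the rate be proved without measuring that mechanism at all? It can, and our contributions are the following.

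- We prove the upper bound from three short lemmas, whose only outside tool is Hoeffding's lemma. A fixed encoder recovers the leading Mercer coefficients, a minimum of cones reads a table, and a union bound handles the choice of table.
- We prove the lower bound by observing that a test point usually falls in a cell containing no training point.
- As a separate corollary, we extend the upper bound to classes in which all parameters vary.

## 2. Related Work

**Associative Memory and Recall.** The task and its reduction to finitely many Mercer coefficients come from Kawata & Suzuki (2026). The Mamba formulation and both theorems below are from the source paper, whose numbering we keep. We also retain its idea of storing the query in the first layer and averaging in the second.

**State-Space Models.** The S6 layer is due to Gu & Dao (2024). Its ability to compute polynomials is studied by Cohen-Karlik et al. (2025). We use that ability to compare tags exactly, with no multiplication networks. Our coupling argument for the infinite-context limit is standard for iterated random functions (Diaconis & Freedman, 1999).

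**Approximation and Estimation of Functionals.** Counting Lipschitz functions by tables goes back to Kolmogorov & Tikhomirov (1959), and estimation from finite nets is classical (see Yang & Barron, 1999). Our head is the extension formula of McShane (1934), whose ReLU realization is known (Petersen & Zech, 2024, Chapter 9). Adcock et al. (2025) obtain rates of the same form for Lipschitz operators using histograms. Lower bounds from unobserved random signs originate with Bakhvalov (1959), and Liu (2026) uses them for Lipschitz functionals under algebraic spectral decay.

## 3. Recall–Predict Task with Measure-Valued Contexts

### 3.1. Recall–Predict Task

Fix a compact set $X_0\subset\mathbb R^{d_2}$ of contents and a set $\mathcal Q\subset\mathbb S^{d_1-1}$ of tags.

**Definition 3.1 (Recall–predict task).** An input is a pair $\omega=(\nu,q)$ with
$$\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\mu_i,\qquad q=v^{(i_\star)},$$
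where $v^{(i)}\in\mathcal Q$, $\mu_i\in\mathcal P(X_0)$ and $i_\star\in[I]$. A target has the form $F_\star(\nu,q)=\widetilde F_\star(\mu_{i_\star},q)$.

Taking $|\mathcal Q|=I$ fixes the tags, while a larger $\mathcal Q$ lets them vary between examples. Our hypothesis classes do not depend on $\mathcal Q$.

### 3.2. Statistical Estimation Problem

The data are $n$ independent pairs $(\omega_t,Y_t)$. Here $\omega_t\sim P$ and $Y_t=F_\star(\omega_t)+\xi_t$, with $\xi_t\sim N(0,\sigma^2)$ independent of $\omega_t$. The risk of $F$ is
$$\mathcal R(F,F_\star)=\|F-F_\star\|_{L^2(P)}^2.$$
A *$\tau_n$-approximate ERM* over $\mathcal H$ is a measurable estimator $\widehat F_n\in\mathcal H$ whose loss $\frac1n\sum_t(Y_t-\widehat F_n(\omega_t))^2$ is within $\tau_n$ of the infimum over $\mathcal H$.

## 4. Two-Layer Mamba Student Model

### 4.1. Input Encoding and Layers

Draw $X_1,\dots,X_T$ independently from $\nu$, and put $X_0=X_{T+1}=(q,0)$; as a token, $X_0$ will appear only in sums over positions. At position $\ell$ the model receives $X_\ell$ together with a marker. The three distinct markers $\mathsf m_{\rm in},\mathsf m_{\rm ctx},\mathsf m_{\rm out}$ identify the first position, the context and the last position.

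An S6 layer starts from $h_{-1}=h_{\rm init}$ and maps inputs $u_\ell$ to outputs $o_\ell$ by
$$h_\ell=e^{\Delta(u_\ell)A}h_{\ell-1}+\Big(\int_0^{\Delta(u_\ell)}e^{sA}ds\Big)B_\theta(u_\ell)u_\ell,\qquad o_\ell=C_\theta(u_\ell)^\top h_\ell .$$
Here $B_\theta,C_\theta$ are affine matrix-valued maps and $\Delta(u)=\operatorname{softplus}(a_\Delta^\top u+b_\Delta)$.

We use the special case $h_{\rm init}=0$, $\Delta\equiv1$ and $A=(\log\rho)\,\mathrm{Id}$ with $0<\rho\le1$. It gives
$$h_\ell=\rho h_{\ell-1}+Q(u_\ell).\tag{1}$$
The injection $Q$ can be any polynomial map of degree at most two with $Q(0)=0$. The output can be any map that is linear in $h_\ell$ and affine in $u_\ell$.

A two-layer Mamba with parameters $\Theta$ is a composition
$$\Phi_3\circ\mathsf{S6}_{2}\circ\Phi_2\circ\mathsf{S6}_{1}\circ\Phi_1,$$
where each $\Phi_i$ is a ReLU network applied tokenwise. We call $\Phi_3$ the *head* and the other four blocks the *encoder*. The expected output at the last position is denoted $F_\Theta^{(T)}(\nu,q)$.

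### 4.2. Existence of the Infinite-Context Limit

Let $H_t$ be the pair of hidden states after position $t$.

**Assumption 4.1 (Stable recurrence).** During the context, the states admit a representation $H_t=\Psi_\Theta(H_{t-1},X_t,q)$ in which $\Psi_\Theta$ is $r$-Lipschitz in its first argument for the Euclidean norm, with $0<r<1$.

The source paper also requires the token maps, injections and readouts to be bounded and Lipschitz on compact sets. This is automatic for the layers above.

**Proposition 4.2 (Infinite-context limit).** *Under Assumption 4.1, $F_\Theta=\lim_{T\to\infty} F_\Theta^{(T)}$ exists. If $\|H_1-H_0\|_2\le\Lambda_1$ for every context token, and the final output is $\Lambda_2$-Lipschitz in $H_T$ on reachable states, then*
$$\|H_t-H_0\|_2\le\frac{\Lambda_1}{1-r},\qquad |F_\Theta-F_\Theta^{(T)}|\le\frac{\Lambda_1\Lambda_2\,r^T}{1-r}.$$

A *Mamba hypothesis class* consists of the limits $F_\Theta$ over a set of parameters satisfying Assumption 4.1.

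## 5. RKHS Model and Target Class

### 5.1. Spectral Assumptions

Let $K(z,z')=\sum_j\lambda_je_j(z)e_j(z')$ be the Mercer expansion of a continuous positive-definite kernel on the content domain. The $e_j$ are continuous and orthonormal. For a signed measure $\mu$, write
$$b_j(\mu)=\int e_j\,d\mu,\qquad \|\mu\|_{H_0^a}^2=\sum_{j\ge1}\lambda_j^{-a}b_j(\mu)^2 .$$

**Assumption 5.1 (Kernel decay).** For positive constants $\alpha,c_\lambda,C_\lambda,c_0,C_0$ and all $j$,
$$c_\lambda e^{-C_0j^\alpha}\le\lambda_j\le C_\lambda e^{-c_0j^\alpha}.$$

**Assumption 5.2 (Analytic eigenfunctions; used only in Corollary 6.4).** The contents lie in $[-R,R]^{d_2}$, and $e_j(z)=\sum_k a_{j,k}z^k$ with $\sum_k|a_{j,k}|R_+^{|k|}\le A_0e^{A_1j^\kappa}$, for some $R_+>R$ and $A_0,A_1,\kappa>0$.

**Assumption 5.3 (Content class).** For some $\gamma_b,R_b>0$, all content measures lie in the set $\mathcal B$ of probability measures with $\|\mu\|_{H_0^{\gamma_b}}\le R_b$.

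**Assumption 5.4 (Separated tags).** We have $I\le d_1$ and $\langle v^{(i)},v^{(j)}\rangle\le0$ for $i\ne j$.

From now on all inputs satisfy Assumptions 5.3 and 5.4, and $\|F\|_\infty$ is the supremum over such inputs.

### 5.2. Target Class

**Definition 5.5 (Target class).** Fix $\gamma_f<0$. The class $\mathcal G_\star(L,M)$ contains the targets for which $\widetilde F_\star:\mathcal B\times\mathcal Q\to[-M,M]$ satisfies
$$|\widetilde F_\star(\mu,q)-\widetilde F_\star(\mu',q')|\le L\big(\|\mu-\mu'\|_{H_0^{\gamma_f}}+\|q-q'\|_2\big).$$

## 6. Main Results

### 6.1. Upper Bound for Two-Layer Mamba

**Theorem 6.1 (Upper bound).** *Let Assumptions 5.1, 5.3 and 5.4 hold, and consider either of two cases.*

1. *Query-dependent case: $d_1\le C_I(\log n)^{1/(\alpha+1)}$.*
2. *Query-independent case: the targets are restricted to those with $\widetilde F_\star(\mu,q)=\widetilde F_\star(\mu)$, and $d_1$ is arbitrary.*

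*There are two-layer Mamba hypothesis classes $\mathcal H_n$ such that, for every input law $P$, every $\tau_n$-approximate ERM over $\mathcal H_n$ satisfies*
$$\sup_{F_\star\in\mathcal G_\star(L,M)}\mathbb E\,\mathcal R(\widehat F_n,F_\star)\le C\exp\{-c(\log n)^{\alpha/(\alpha+1)}\}+\tau_n.\tag{2}$$
*The constants $C,c>0$ depend only on $\gamma_b,\gamma_f,R_b,L,M,\sigma$, the constants in Assumption 5.1 and, in case 1, $C_I$.*

In the source paper, "approximate" means that $\tau_n$ is at most of the order of the first term in (2). Its theorem is therefore contained in this one, which omits Assumption 5.2 and the condition $d_1=n^{o(1)}$ in case 2.

The exponent comes from a count. Keeping $D$ coefficients permits accuracy $\varepsilon=e^{-\eta D^\alpha}$ for small $\eta>0$. A table at that resolution has about $\varepsilon^{-D}=e^{\eta D^{\alpha+1}}$ entries, which is a small power of $n$ when $D\approx(\log n)^{1/(\alpha+1)}$. Appendix B gives the proof.

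### 6.2. Structured Minimax Lower Bound

**Assumption 6.2 (Structured coefficient model).** Under $P$, the recalled measure belongs to $\mathcal B$ and has density
$$p_0+a_0\sum_{j\ge1}\lambda_j^{\gamma_d/2}Z_je_j .$$
Here $p_0$ is a fixed density, $a_0>0$ and $\gamma_d>\gamma_b$. The $Z_j\in[-1,1]$ are independent, with densities bounded by $R_Z$.

**Theorem 6.3 (Minimax lower bound).** *Under Assumptions 5.1, 5.3 and 6.2, there are $c,C>0$ such that, for all $n\ge2$ and $\sigma\ge0$,*
$$\inf_{\widehat F_n}\sup_{F_\star\in\mathcal G_\star(L,M)}\mathbb E\,\mathcal R(\widehat F_n,F_\star)\ge c\exp\{-C(\log n)^{\alpha/(\alpha+1)}\},$$
*where the infimum ranges over all measurable estimators.*

### 6.3. Training Every Parameter

The classes constructed for Theorem 6.1 are finite. With the two omitted hypotheses restored, they can be enlarged to classes defined only by size and stability constraints.

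**Corollary 6.4.** *In the setting of Theorem 6.1, suppose also that Assumption 5.2 holds and $d_1=n^{o(1)}$. For each $n$ there are an architecture and a number $J$ such that (2) holds for the class of all networks of that architecture which*

- *have parameters in $[-J,J]$,*
- *have the outputs of $\Phi_1,\Phi_2$ bounded by $J$ and those of $\Phi_3$ bounded by $M$, and*
- *satisfy Assumption 4.1 with $r=1-1/J$.*

*The constant $C$ may now also depend on the kernel, the markers and the sequence $d_1$.*

## 7. Conclusion

The recall–predict rate is determined by the number of tables needed to describe the targets. The architecture has only to recover finitely many coefficients to arbitrary accuracy, and Mamba does so with one inner product and one moving average. Network size and analyticity enter only when the encoder is trained too. Like the source paper, we do not address whether gradient methods find an empirical risk minimizer.

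## A. Proof of Proposition 4.2

A finite $\Lambda_1$ exists because the tokens lie in a compact set. Comparing $H_t$ with $\Psi_\Theta(H_0,X_t,q)$ gives
$$\|H_t-H_0\|_2\le r\|H_{t-1}-H_0\|_2+\Lambda_1,$$
which proves the first bound. The states are thus bounded, so a finite $\Lambda_2$ exists.

Run the model on a context of length $T$, and on the same context with one independent token placed in front. The states differ by at most $\Lambda_1$ before the shared tokens, and by at most $r^T\Lambda_1$ after them. Hence $|F_\Theta^{(T+1)}-F_\Theta^{(T)}|\le\Lambda_1\Lambda_2r^T$. Summing this series gives the limit and the second bound. ∎

## B. Proof of Theorem 6.1

### B.1. Spectral truncation

For $D\ge1$, summarize an input by
$$x(\omega)=\big(b_1(\mu_{i_\star}),\dots,b_D(\mu_{i_\star}),\,q\big)\in\mathbb R^m,\qquad m=D+d_1 .$$
In case 2, delete the block $q$ from $x$ and from the map $G$ below, and set $m=D$ and $C_I=0$.

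For $\mu,\mu'\in\mathcal B$ we have $|b_j(\mu)|\le R_bC_\lambda^{\gamma_b/2}$. Splitting the norm at index $D$ gives
$$\|\mu-\mu'\|_{H_0^{\gamma_f}}\le C_\lambda^{-\gamma_f/2}\sum_{j\le D}|b_j(\mu)-b_j(\mu')|+2R_b\sup_{j>D}\lambda_j^{(\gamma_b-\gamma_f)/2}.$$
So there are $C_1\ge1$ and $c_1>0$, independent of $D$ and $d_1$, such that $x(\omega)\in[-C_1,C_1]^m$ and every target satisfies
$$|F_\star(\omega)-F_\star(\omega')|\le C_1\|x(\omega)-x(\omega')\|_1+C_1e^{-c_1D^\alpha}.\tag{3}$$

### B.2. A lookup-table head

Given $B,\Lambda>0$, a finite set $\Gamma\subset\mathbb R^m$ and a table $y\in[-B,B]^\Gamma$, define
$$\phi_y(x)=\min\Big\{B,\ \min_{a\in\Gamma}\big(y_a+\Lambda\|x-a\|_1\big)\Big\}.$$
This function takes values in $[-B,B]$ and is $\Lambda$-Lipschitz for $\|\cdot\|_1$. It is a ReLU network, because $|t|=t_++(-t)_+$ and $\min(s,t)=s-(s-t)_+$.

**Lemma B.1 (Lookup).** *Let $\Omega$ be a set and $\varepsilon>0$. Suppose $f:\Omega\to[-B,B]$ and $x:\Omega\to\mathbb R^m$ satisfy*
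$$|f(\omega)-f(\omega')|\le\Lambda\|x(\omega)-x(\omega')\|_1+\varepsilon,$$
*and every $x(\omega)$ is within $\ell_1$-distance $\varepsilon/\Lambda$ of $\Gamma$. Then $\sup_\Omega|\phi_y\circ x-f|\le5\varepsilon$ for some table with entries in $\{B\}\cup(\varepsilon\mathbb Z\cap[-B,B])$.*

*Proof.* For $a\in\Gamma$, choose $\omega_a$ with $\|x(\omega_a)-a\|_1\le\varepsilon/\Lambda$. Let $y_a$ be $f(\omega_a)$ rounded toward zero to a multiple of $\varepsilon$. If no $\omega_a$ exists, let $y_a=B$. Whenever $\omega_a$ exists, the triangle inequality gives
$$|y_a-f(\omega)|\le\Lambda\|x(\omega)-a\|_1+3\varepsilon\quad\text{for all }\omega.$$
Since also $B\ge f(\omega)$, every term in the minimum defining $\phi_y(x(\omega))$ is at least $f(\omega)-3\varepsilon$. For the point $a$ nearest to $x(\omega)$, an $\omega_a$ exists and the term is at most $f(\omega)+5\varepsilon$. ∎

A continuous function on a compact Euclidean set satisfies the hypothesis with $x$ the identity and $\Lambda$ large, by uniform continuity. Such a function is therefore a uniform limit of ReLU networks, each bounded on the whole space.

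### B.3. A fixed encoder

**Lemma B.2 (Recall).** *For every $D\ge1$ and $\varepsilon\in(0,1)$, there is an encoder satisfying Assumption 4.1 whose last output obeys*
$$\limsup_{T\to\infty}\mathbb E\|o_{T+1}-x(\omega)\|_1\le2\varepsilon\quad\text{for every input }\omega.$$

*Proof.* Choose a bounded ReLU network $\psi$ with $\|\psi(z)-(e_1(z),\dots,e_D(z))\|_1\le\varepsilon$ for all contents $z$. Set
$$G(v,z)=\big(I\,\langle q,v\rangle_+\,\psi(z),\ q\big).$$
By Assumption 5.4, $\langle q,v^{(i)}\rangle_+=\mathbf 1\{i=i_\star\}$. Therefore
$$\bar G:=\int G\,d\nu=\Big(\int\psi\,d\mu_{i_\star},\,q\Big),\qquad \|\bar G-x(\omega)\|_1\le\varepsilon.$$
The coordinates of $G$ are bounded by $V=I\max\{1,\|\psi\|_\infty\}$. Define $\rho\in(0,1)$ by $5mV\sqrt{1-\rho}=\varepsilon$. The following four blocks, with both S6 layers of the form (1), compute a moving average of $G$ exactly.

1. $\Phi_1$ sends $(\mathsf m,v,z)$ to $(f,v,\psi(z))$. Here $f=(1-\|\mathsf m-\mathsf m_{\rm in}\|_1/\delta_0)_+$, where $\delta_0$ is the least $\ell_1$-distance between two markers. Thus $f$ is the indicator of the first position.
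2. $\mathsf{S6}_1$ has decay factor $1$ and injection $(f,fv)$, so its state is always $(h',h'')=(1,q)$. It outputs $(\langle h'',v\rangle,\,h'\psi(z),\,h'')=(\langle q,v\rangle,\psi(z),q)$.
3. $\Phi_2$ replaces the first coordinate by its positive part.
4. $\mathsf{S6}_2$ has decay factor $\rho$ and injection $(1-\rho)G(v,z)$, which is quadratic in its input. It outputs its state.

Assumption 4.1 holds with $r=\rho$ and
$$\Psi\big((h^{(1)},h^{(2)}),(v,z),q\big)=\big((1,q),\ \rho h^{(2)}+(1-\rho)G(v,z)\big).$$

Unrolling the second layer gives
$$o_{T+1}-\bar G=(1-\rho)\sum_{\ell=0}^{T+1}\rho^{T+1-\ell}\big(G(X_\ell)-\bar G\big)-\rho^{T+2}\bar G .$$
In each coordinate, the two query positions contribute at most $4V(1-\rho)$. The context terms are independent and centered, with total variance at most $V^2(1-\rho)^2/(1-\rho^2)\le V^2(1-\rho)$. Hence
$$\limsup_{T\to\infty}\mathbb E\|o_{T+1}-\bar G\|_1\le5mV\sqrt{1-\rho}=\varepsilon.\qquad∎$$

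### B.4. A union bound for ERM

The desired rate is slower than every negative power of $n$, so a crude estimate suffices.

**Lemma B.3 (ERM).** *Let $F_\star$ and all members of $\mathcal H$ be bounded by $M$. Suppose $\mathcal H_0\subset\mathcal H$ is a $\delta$-net for $\|\cdot\|_\infty$ with $\log|\mathcal H_0|\le\sqrt n$. Then every $\tau_n$-approximate ERM satisfies*
$$\mathbb E\,\mathcal R(\widehat F_n,F_\star)\le\inf_{F\in\mathcal H}\mathcal R(F,F_\star)+\tau_n+C(n^{-1/4}+\delta),$$
*where $C$ depends only on $M$ and $\sigma$.*

*Proof.* Put $g_t=(F-F_\star)(\omega_t)$ and $\widehat{\mathcal R}(F)=\frac1n\sum_t(g_t^2-2\xi_tg_t)$. This has mean $\mathcal R(F,F_\star)$ and differs from the empirical loss by a term that does not involve $F$. With $W(F)=\mathcal R(F,F_\star)-\widehat{\mathcal R}(F)$, every fixed $F\in\mathcal H$ therefore satisfies
$$\mathcal R(\widehat F_n,F_\star)\le\widehat{\mathcal R}(F)+\tau_n+W(\widehat F_n).\tag{4}$$

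Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{s(\mathbb EU-U)}\le e^{s^2b^2/8}$ when $0\le U\le b$. Integrate out the Gaussian noise, then apply this to $g_t^2\le4M^2$. The result is $\mathbb Ee^{snW(F)}\le e^{C_2ns^2}$ with $C_2=8M^2\sigma^2+2M^4$. By Jensen's inequality with $s=n^{-1/4}$,
$$\mathbb E\max_{\mathcal H_0}W\le\frac1{sn}\log\sum_{F\in\mathcal H_0}\mathbb Ee^{snW(F)}\le(1+C_2)n^{-1/4}.$$
Moving $\widehat F_n$ to the net changes $W$ by at most $8M\delta+\frac{2\delta}n\sum_t|\xi_t|$. Taking expectations in (4) finishes the proof. ∎

### B.5. Proof of Theorem 6.1

Put $\beta=1/3$ and
$$D=\big\lceil(\log n)^{1/(\alpha+1)}\big\rceil,\qquad \eta=\tfrac12\min\Big\{c_1,\frac\beta{1+C_I}\Big\},\qquad\varepsilon=e^{-\eta D^\alpha}.$$
All our hypotheses are bounded by $M$, so the risk is at most $4M^2$ and we may assume $n$ is large. Then the last term of (3) is at most $\varepsilon$.

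**The class.** Divide each axis of $[-C_1,C_1]^m$ into $\lceil C_1^2m/\varepsilon\rceil$ equal parts, and let $\Gamma$ consist of the cell centers. Every point of the cube is within $\ell_1$-distance $\varepsilon/C_1$ of $\Gamma$. Since $m\le(1+C_I)D$,
$$\log|\Gamma|\le m\log(2C_1^2m/\varepsilon)\le\big((1+C_I)\eta+o(1)\big)\log n\le\beta\log n .$$
Attach the head $\phi_y$, with $B=M$ and $\Lambda=C_1$, to the encoder of Lemma B.2. Let $F_y$ be the infinite-context limit, and let $\mathcal H_n$ consist of the $F_y$ for all tables with entries as in Lemma B.1. Then
$$\log|\mathcal H_n|\le n^\beta\log(2M/\varepsilon+2)\le\sqrt n .$$

**The risk.** The head is $C_1$-Lipschitz, so Lemma B.2 gives $\|F_y-\phi_y\circ x\|_\infty\le2C_1\varepsilon$. By (3) and Lemma B.1, every target has a table with $\|F_y-F_\star\|_\infty\le(2C_1+5)\varepsilon$. Lemma B.3 with $\mathcal H_0=\mathcal H_n$ and $\delta=0$ yields
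$$\mathbb E\,\mathcal R(\widehat F_n,F_\star)\le(2C_1+5)^2\varepsilon^2+Cn^{-1/4}+\tau_n .$$
For large $n$ we have $n^{-1/4}\le\varepsilon^2\le\exp\{-2\eta(\log n)^{\alpha/(\alpha+1)}\}$, which proves (2). ∎

**Remark B.4 (A stricter notion of stability).** As in the source paper, our first layer holds $q$ without decay. Assumption 4.1 allows this because $q$ is an argument of $\Psi$. Theorem 6.1 also holds if the layer updates themselves must contract the whole state.

To see this, apply the Stone–Weierstrass theorem and Lemma B.1 to approximate $G$ uniformly in $(q,v,z)$ by a finite sum $\sum_k\pi_k(q)g_k(v,z)$, whose factors are bounded ReLU networks with $|\pi_k|\le1$. Let $\Phi_1$ output each $g_k(v,z)$, and each $\pi_k(v)$ clipped to $[-f',f']$, where $f'$ indicates the last position. The first layer updates $h_k\leftarrow\rho h_k+(1-\rho)g_k$ and outputs the sum of the $h_k$ weighted by the clipped values. This output vanishes before the last position, whatever the state.

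Take $\Phi_2$ to be the identity, and let the second layer update $h\leftarrow\rho h+u$ and output $h$. Each context token now multiplies the whole state by $\rho$ and adds a function of the token. The last output is the moving average of $\sum_k\pi_k(q)g_k$, so the estimate in Lemma B.2 applies once $\rho$ is close enough to $1$.

## C. Proof of Theorem 6.3

Let $d=\lceil(\log n)^{1/(\alpha+1)}\rceil$. For $\mu\in\mathcal B$, define $Z(\mu)\in\mathbb R^d$ by
$$Z_j(\mu)=\frac{b_j(\mu)-\int e_jp_0}{a_0\lambda_j^{\gamma_d/2}} .$$
Under $P$, this recovers the variables $Z_1,\dots,Z_d$ of Assumption 6.2. The map $Z$ is Lipschitz from $H_0^{\gamma_f}$ to $\ell_\infty$, with constant
$$\Lambda=a_0^{-1}\max_{j\le d}\lambda_j^{(\gamma_f-\gamma_d)/2}\le Ce^{Cd^\alpha}.$$

**Targets.** Partition $\mathbb R^d$ into the half-open cubes of the lattice $k^{-1}\mathbb Z^d$, where $k=\lceil R_Z(4n)^{1/d}\rceil$. Put $g(u)=\min_j\operatorname{dist}(u_j,k^{-1}\mathbb Z)\le1$. Given a sign for each cube, let $g_s(u)$ be $g(u)$ times the sign of the cube containing $u$.

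Any segment between different cubes meets a zero of $g$, so $g_s$ is $1$-Lipschitz for $\ell_\infty$. With $a=\min\{M,L/\Lambda\}$, the target $F_s(\omega)=a\,g_s(Z(\mu_{i_\star}))$ belongs to $\mathcal G_\star(L,M)$.

**An unobserved sign.** Choose the signs independently and uniformly, and let $Z$ be the coefficient vector of an independent test input. Each cube has probability at most $(R_Z/k)^d\le1/(4n)$. So the cube of $Z$ contains a training point with probability at most $1/4$.

The points of $[-1,1]$ within distance $t$ of $k^{-1}\mathbb Z$ have total length at most $4kt$. For $t=1/(8R_Zkd)$, a union bound over coordinates gives $\Pr\{g(Z)<t\}\le1/2$.

Thus, with probability at least $1/4$, the cube of $Z$ has no training point and $g(Z)\ge t$. This event depends only on the inputs. On it, given the training data and the test input, $F_s$ takes the values $\pm a\,g(Z)$ with equal probability. Every estimator therefore has average risk at least $a^2t^2/4$, and its worst-case risk is no smaller. Finally,
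$$\log\frac1{at}\le C\Big(d^\alpha+\log d+\frac{\log n}d\Big)\le C'(\log n)^{\alpha/(\alpha+1)}.\qquad∎$$

## D. Proof of Corollary 6.4

We use the construction of Section B.5 with a smaller absolute constant $\beta$, chosen at the end. Again we may assume $n$ is large.

**Size of the construction.** Only the network $\psi$ lacks an explicit size bound. We use the following form of the multiplication network of Yarotsky (2017). For $0<\delta<1/2$, there is a ReLU network $[-1,1]^2\to[-1,1]$ that computes products within $\delta$, has depth $O(\log(1/\delta))$, and has width and parameter magnitudes $O(1)$. This is Lemma A.2 of Schmidt-Hieber (2020), after an affine change of variables and clipping.

Put $A_D=2+A_0e^{A_1D^\kappa}$. For $j\le D$, truncating the series of $e_j$ at degree $p$ costs at most $A_D(R/R_+)^p$. Computing each monomial in $z/R$ by at most $p$ approximate products costs a further $A_Dp\delta$. Both errors are at most $\varepsilon/(2D)$ for some $p$ and $\log(1/\delta)$ polylogarithmic in $n$.

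The coefficients are at most $A_D$, so they can be implemented with bounded parameters and $O(\log A_D)$ doubling layers. Since $\lambda_je_j(z)^2\le K(z,z)$, we may clip the outputs at a level $e^{O(D^\alpha)}$ without increasing the error. The size, parameters and output bound of $\psi$ are then all $n^{o(1)}$.

The quantities $I,d_1,m$ and $1/\varepsilon$ are also $n^{o(1)}$, and hence so is $1/(1-\rho)$. The head has size polynomial in $m$ and $|\Gamma|\le n^\beta$. So for an absolute constant $c_3$, the number $J=\lceil n^{c_3\beta}\rceil$ bounds all depths, widths, parameters, token coordinates and feedforward outputs, as well as $1/(1-\rho)$. The class $\mathcal H$ in the corollary, for this architecture and this $J$, contains $\mathcal H_n$.

**A net for the class.** Call a number *moderate* if it is at most $\exp(J^{O(1)})$, with an absolute implied constant. Each S6 layer receives inputs bounded by $J$, so $\Delta(u)$ and $\|A\|$ are at most $J^{O(1)}$. Its transition, injection and readout matrices therefore have moderate norms, and moderate Lipschitz constants in the input and parameters. Here we use
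$$\|e^{U}-e^{U'}\|\le\|U-U'\|\,e^{\max(\|U\|,\|U'\|)}.$$
It follows that $H_0$ and $H_1$ have moderate norms, and by Proposition 4.2 so do all $H_t$.

A feedforward map has $O(J)$ layers, each with matrix norm at most $J^2$. On moderate inputs, it too has a moderate Lipschitz constant in the input and parameters. Composing the five blocks gives a moderate $\Lambda\ge1$ with the following property. When two members $\Theta,\Theta'$ process the same token from initial or reachable states $H,H'$, their new states and outputs differ by at most
$$\Lambda\big(\|H-H'\|_2+\|\Theta-\Theta'\|_2\big).$$

Since $r^T\le e^{-T/J}$, Proposition 4.2 provides $T\le J^{O(1)}$ with $\|F_\Theta-F_\Theta^{(T)}\|_\infty\le1/(3J)$ throughout the class. Iterating the last display over the $T+2$ positions gives
$$\|F_\Theta^{(T)}-F_{\Theta'}^{(T)}\|_\infty\le(2\Lambda)^{T+2}\|\Theta-\Theta'\|_2 .$$
Divide the parameter cube, whose dimension is $J^{O(1)}$, into cells of diameter at most $(2\Lambda)^{-T-2}/(3J)$. Choose one member of the class from each cell that contains one. This gives a $1/J$-net $\mathcal H_0$ with $\log|\mathcal H_0|\le J^{O(1)}$, which is at most $\sqrt n$ once $\beta$ is small enough.

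Lemma B.3 now bounds the risk by $C(\varepsilon^2+n^{-1/4}+1/J)+\tau_n$. Both $n^{-1/4}$ and $1/J$ are eventually smaller than $\varepsilon^2$, so (2) follows. ∎
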